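# VARIANCE REDUCTION WITH NON-STATIONARY NOISE: WHEN THE HARMONIC MEAN IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient noise level $\sigma_k$ changes with the iteration, stepsizes proportional to $1/\sigma_k$, as in RMSProp, give rates governed by the harmonic mean of the levels. We ask whether this mean measures the difficulty of the problem or only the performance of one method. For smooth nonconvex optimization, we determine the minimax rate up to universal constants for every sequence of levels and every mean-square Lipschitz constant of the noise. Under a variance bound alone, the harmonic-mean rate can be polynomially suboptimal. Under mean-squared smoothness and moderate total variation, the minimax gradient norm is of order $(L\Delta/\sum_k\sigma_k^{-1})^{1/3}$, and step lengths of order $1/\sigma_k$ attain it. For general sequences the order of the levels matters: monotone noise is the hardest, and oscillating noise can be polynomially easier. The optimal rate needs no knowledge of future levels. Above a vanishing noise floor, moment estimation attains the harmonic-mean rate without being told the levels at all.

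## 1 Introduction

The cost of finding a stationary point from stochastic gradients is well understood when the noise level is constant. After $T$ iterations, the best achievable gradient norm is of order $T^{-1/4}$ under bounded variance. It improves to $T^{-1/3}$ when the samples are smooth in mean square and can be evaluated at two points (Fang et al., 2018; Arjevani et al., 2023).

Zhang et al. (2020) observed that the noise level changes by orders of magnitude during neural network training, and proposed an oracle with a separate variance $\sigma_k^2$ at each iteration. Their idealized method is SGD with stepsizes proportional to $1/\sigma_k$, the scaling used by RMSProp (Tieleman and Hinton, 2012). For an $L$-smooth objective with initial gap $\Delta$, their Corollary 13 gives

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta}{T}}\cdot\frac{T}{\sum_{k=1}^T\sigma_k^{-1}}.\tag{1}$$

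The last factor is the harmonic mean of the levels. They study how closely moment estimation approaches this benchmark. Our question concerns the benchmark itself:

*Is there a natural oracle for which the harmonic mean determines the best possible rate?*

There is, and it is the oracle used in variance reduction. To prove this, we compute the minimax rate of each individual noise sequence.

**Contributions.** The main result is a formula for this rate, tight up to universal constants against all randomized methods (Theorem 3). The known tight bounds for stationary noise with finite variance are special cases. The formula shows that the harmonic mean is exact for slowly varying smooth noise, and it identifies the hardest and easiest orderings of a given list of levels (Corollary 5). We then attain the rate when each level is disclosed only after its iteration (Theorem 6). Finally, we estimate the levels under regularity conditions of the kind used by Zhang et al. (Theorem 7). All proofs are in the appendices.

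## 2 Motivating observation: the noise of a sample is smooth

In empirical risk minimization, a stochastic gradient is the gradient of a sampled loss. If that loss is smooth, its errors at two nearby points nearly cancel, even when both are large. A sequence of variances does not record this, so we add one parameter to the model.

**Definition 1 (smooth non-stationary oracle).** *Fix $L,\Delta>0$, $\rho\in[0,\infty]$ and a profile $\sigma_1,\dots,\sigma_T>0$. An instance consists of an $L$-smooth function $f$ on some $\mathbb R^d$, with $f(x_0)-\inf f\le\Delta$ at $x_0=0$, and independent random vector fields $\zeta_1,\dots,\zeta_T$ such that, for all $x,y$,*

$$\mathbb E\zeta_k(x)=0,\qquad \mathbb E\|\zeta_k(x)\|^2\le\sigma_k^2,\qquad \mathbb E\|\zeta_k(x)-\zeta_k(y)\|^2\le\rho^2L^2\|x-y\|^2.$$

*At iteration $k$, the method chooses two points and then receives $g_k=\nabla f+\zeta_k$ at both.*

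We use the conventions $\infty\cdot0=0$, $1/0=\infty$ and $1/\infty=0$. Three values of $\rho$ are of particular interest.

- $\rho=\infty$ imposes only the variance bound, as in Zhang et al.
- $\rho=1$ is mean-squared smoothness, up to a factor $\sqrt2$ in $L$.
- $\rho=0$ is additive noise.

The minimax rate is

$$\mathcal R=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat x)\|,$$

where $\hat x$ is the output. Methods may be randomized and may know $L,\Delta,\rho$ and the entire profile. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

For constant profiles, Arjevani et al. (2023) determined the rate under bounded variance and under mean-squared smoothness. Fradin et al. (2026) and Jiang (2026) treat a separate smoothness constant for the noise, and also allow heavy tails. For varying profiles, Condat and Richtárik (2026) compute the exact worst case of convex proximal SGD with predetermined stepsizes. Song et al. (2015) show that the better order of clean and noisy data for SGD depends on its learning rate. These two works concern particular methods. Tyurin (2024) proves lower bounds for parallel workers whose computing speed varies over time. To our knowledge, the rate of variance reduction under a varying noise profile has not been determined.

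## 3 The benefit of smooth noise when the levels are known

We combine the STORM estimator (Cutkosky and Orabona, 2019) with normalized steps, as in SPIDER (Fang et al., 2018). The averaging weight follows the scalar recursion of Kalman (1960). Write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$.

**Algorithm 1** Filtered descent $(\eta_1=0,\ \eta_2,\dots,\eta_T\ge0)$

1. Set $v_0=0$ and $P_0=\infty$.
2. For $k=1,\dots,T$, set $x_k=x_{k-1}-\eta_k\operatorname{dir}(v_{k-1})$ and
$$\frac1{P_k}=\frac1{P_{k-1}+\rho^2L^2\eta_k^2}+\frac1{\sigma_k^2},\qquad a_k=\frac{P_k}{\sigma_k^2},\qquad v_k=g_k(x_k)+(1-a_k)\big(v_{k-1}-g_k(x_{k-1})\big).$$
3. Return $x_{k-1}$ with probability proportional to $\eta_k$.

**Theorem 1.** *For deterministic step lengths that are not all zero, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta+\sum_{k=2}^T\eta_k\big(2\sqrt{2P_{k-1}}+L\eta_k/2\big)}{\sum_{k=2}^T\eta_k}.$$

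The aim is therefore to travel as far as possible while keeping $P_k$ near $\epsilon^2$, where $\epsilon$ is the target accuracy. For $\rho=1$, a step of length $\eta$ adds $L^2\eta^2$ to $P_k$, and a sample of level $\sigma\gg\epsilon$ removes about $\epsilon^4/\sigma^2$. These balance at $\eta\approx\epsilon^2/(L\sigma)$, which is the RMSProp scaling.

The balance need not hold at every iteration. It suffices to maintain it over the following intervals.

**Definition 2 (windows).** *Given $\epsilon>0$, scan the iterations in order. Close the current window as soon as the sum of $\epsilon^2/\sigma_k^2$ over it reaches $1$, and call it complete. Any iterations left at the end form one incomplete window. Denote the windows by $I_0,\dots,I_N$ and their lengths by $w_0,\dots,w_N$. Set*

$$\ell(w)=\max\Big\{1,\ \min\Big\{w,\frac{\sqrt w}{\rho}\Big\}\Big\},\qquad \Phi(\epsilon)=1+\sum_{i=1}^N\ell(w_i).\tag{2}$$

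A complete window contains enough information to estimate one gradient to accuracy $\epsilon$. The first window is spent on the initial gradient. Each later window pays for a distance $\epsilon\,\ell(w_i)/L$.

**Corollary 2.** *Suppose $N\ge1$, and take $\eta_k=0$ on $I_0$.*

1. *Harmonic rule. If $\rho=1$ and $\eta_k=\epsilon^2/(L(\sigma_k+\epsilon))$ for $k>w_0$, then*
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{L\Delta}{\epsilon^2\sum_{k>w_0}(\sigma_k+\epsilon)^{-1}}+4\epsilon.$$
2. *Window rule. Let $\rho$ be arbitrary and $i\ge1$. If $\sqrt{w_i}\ge\rho$, take $\eta_k=\epsilon\ell(w_i)/(Lw_i)$ throughout $I_i$. Otherwise take $\eta_k=\epsilon/L$ at the first iteration of $I_i$ and zero at the others. Then*
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2L\Delta}{\epsilon\,\Phi(\epsilon)}+6\epsilon.$$

The following example separates the two bounds.

**Example 1.** *Let $L\Delta=1$ and $0<\alpha\le1/3$, with $T^\alpha$ an integer dividing $T$. There are $T^{1-\alpha}$ quiet iterations of level $T^{-\alpha}$, and the others have level $1$. In the grouped profile the quiet iterations come first. In the spread profile every $T^\alpha$-th iteration is quiet.*

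Both profiles have $\sum_k\sigma_k^{-1}\asymp T$, so the harmonic mean barely registers the quiet iterations. As Table 1 will show, the window rule gains a polynomial factor on the spread profile, while no method can gain one on the grouped profile.

## 4 The minimax rate of every noise profile

**Theorem 3.** *There is a universal $c>0$ such that, for every profile, every $\rho\in[0,\infty]$ and every $\epsilon>0$,*

$$c\min\Big\{\epsilon,\frac{L\Delta}{\epsilon\Phi(\epsilon)}\Big\}\ \le\ \mathcal R\ \le\ 8\max\Big\{\epsilon,\frac{L\Delta}{\epsilon\Phi(\epsilon)}\Big\}.\tag{3}$$

*Consequently,*

$$\mathcal R\asymp\sup\{\epsilon>0:\ \epsilon^2\Phi(\epsilon)\le L\Delta\}.\tag{4}$$

*The lower bound persists for methods that choose $K$ points simultaneously at each iteration, for any finite $K$. For each such method there is an instance of dimension $O(T\log(2KT))$ on which $\|\nabla f(\hat x)\|$ is at least the left side of (3) with probability at least $3/4$.*

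The hard function is a chain in the manner of Carmon et al. (2020), and its next link is concealed by Bernoulli noise as in Arjevani et al. (2023). Concealing only the part assigned to the current time window is an idea of Tyurin (2024). Gates that depend on several coordinates appear in Tyurin (2025).

The new difficulty is that smooth noise can conceal a link for $w$ iterations only if the link has length about $\sqrt w/\rho$. The links must therefore have different lengths, matched to the windows. A method that gets ahead by luck could then cross many short links during one long window. We prevent this by making each link a block of hidden signs, which opens the next link only when a constant fraction of the signs is known. Concentration keeps the method from ever getting ahead. The logarithm needed for the union bound enters the dimension and leaves the rate unchanged.

### 4.1 Discussion of the rate

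For a constant level $\sigma$, complete windows have length $w=\lceil\sigma^2/\epsilon^2\rceil$. If $\epsilon^2\le L\Delta/2$, the condition $\epsilon^2\Phi(\epsilon)\ge L\Delta$ first holds at

$$T\asymp w+\frac{L\Delta}{\epsilon^2}\min\{w,\ 1+\rho\sqrt w\}.$$

This agrees with the finite-variance complexity in Jiang (2026).

For $\rho=0$ we have $\Phi=1+T-w_0$, so the levels after the first window are irrelevant. At the other extreme, every level counts but the order does not.

**Corollary 4.** *Let $\rho=\infty$. Then (4) holds with $\Phi(\epsilon)$ replaced by $1+\sum_k\epsilon^2/(\sigma_k+\epsilon)^2$. In particular,*

$$\mathcal R\asymp\Big(\frac{L\Delta}{\sum_k\sigma_k^{-2}}\Big)^{1/4}$$

*whenever the right side is at most $\min\{\sqrt{L\Delta},\min_k\sigma_k\}$.*

Here the window rule uses only one point per iteration, because either $a_k=1$ or $x_k=x_{k-1}$. Thus (1) is not the minimax rate of its own oracle.

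The harmonic mean appears at $\rho=1$. Define

$$h=\Big(\frac{L\Delta}{\sum_k\sigma_k^{-1}}\Big)^{1/3},\qquad h'=\Bigg(\frac{L\Delta}{\sqrt{T\sum_k\sigma_k^{-2}}}\Bigg)^{1/3}\le h.$$

We measure the variation of the profile by numbers $V$ and $B$ with

$$\max_k\sigma_k+\sum_k|\sigma_{k+1}-\sigma_k|\le V,\qquad \max_k\sigma_k^2+\sum_k|\sigma_{k+1}^2-\sigma_k^2|\le B^2.\tag{5}$$

The second bound is the regularity condition of Zhang et al.

**Corollary 5.** *Let $\rho=1$, and suppose $h\le\sigma_k\le L\Delta/(16h)$ for all $k$.*

1. *The harmonic rule with $\epsilon=h$ gives $\mathbb E\|\nabla f(\hat x)\|\le7h$.*
2. *The minimax rate satisfies*
$$\mathcal R\gtrsim\frac{h}{1+\min\{hV/(L\Delta),\ B/\sqrt{L\Delta}\}}.$$
*In particular, $\mathcal R\asymp h$ if $V\lesssim L\Delta/h$ or $B^2\lesssim L\Delta$.*
3. *Over all orderings of the levels, the largest value of $\mathcal R$ is of order $h$, and both monotone orderings have this rate. The smallest value is of order $h'$.*

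The condition on the levels is mild. If $L\Delta$ and $M=\max_k\sigma_k$ are fixed, it holds for large $T$ as soon as $\min_k\sigma_k\ge(L\Delta M/T)^{1/3}$. The harmonic mean then remains exact even if $V$ grows like $T^{1/3}$.

| | Grouped | Spread |
|---|---|---|
| Gradient norm guaranteed by (1) | $T^{-1/4}$ | $T^{-1/4}$ |
| Minimax rate, $\rho=\infty$ | $T^{-(1+\alpha)/4}$ | $T^{-(1+\alpha)/4}$ |
| Minimax rate, $\rho=1$ | $T^{-1/3}$ | $T^{-1/3-\alpha/6}$ |

Table 1: Rates for Example 1, up to constants.

Oscillation helps because an accurate gradient can be carried through the noisy iterations that follow it. Consecutive quiet iterations leave this possibility unused.

## 5 Adaptive methods: levels that are not known in advance

The window rule needs the length of a window before entering it. Suppose instead that $\sigma_k$ is disclosed only after iteration $k$. The method can then recognize the end of a window when it arrives.

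We handle the unknown length by running trial paths of doubling duration from a common point. Each trial tracks gradient differences as in SARAH (Nguyen et al., 2017). Only the last finished path is kept, but every sample contributes to the next gradient estimate. Within a window $I$, let $\omega_k=\sigma_k^{-2}/\sum_{j\in I}\sigma_j^{-2}$.

**Algorithm 2** Online windows $(\epsilon,L,\rho)$

1. During $I_0$, query $x=x_0$. At its end, set $v=\sum_{k\in I_0}\omega_kg_k(x_0)$.
2. In each later window $I$:
   - Take the step $y_0=x-(\epsilon/L)\operatorname{dir}(v)$.
   - For $b=1,2,4,\dots$, until the window ends, run a trial from $y_0$ with $D_0=0$ and $\eta=(\epsilon/L)\min\{1,1/(\rho\sqrt b)\}$. Step $t=1,\dots,b$ of the trial uses one iteration $k$ and sets
   $$y_t=y_{t-1}-\eta\operatorname{dir}(v+D_{t-1}),\quad D_t=D_{t-1}+g_k(y_t)-g_k(y_{t-1}),\quad\tilde g_k=g_k(y_t)-D_t.$$
   - When the window ends, retain its initial step and its last finished trial. With the final values of that trial, set $x=y_b$ and $v=D_b+\sum_{k\in I}\omega_k\tilde g_k$.
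3. Choose a retained step with probability proportional to its prescribed length, and return its starting point. If there is none, return $x_0$.

**Theorem 6.** *For every profile and every $\rho\in[0,\infty]$, Algorithm 2 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{8L\Delta}{\epsilon\Phi(\epsilon)}+11\epsilon.$$

*This is at most $19\epsilon$ for every target $\epsilon>\mathcal R/c$, where $c$ is the constant in Theorem 3.*

**Estimating the levels.** Now let $\rho=1$, and suppose the levels are never disclosed.

**Assumption 1.** *A number $B$ satisfying (5) is known. For all $k$, $\mathbb E\|\zeta_k(x_0)\|^2=\sigma_k^2$ and $\mathbb E\|\zeta_k(x_0)\|^4\le2B^4$.*

Given a target $\epsilon$, put

$$m=2B^{2/3}\epsilon^{1/3}\ln^{1/6}(8T),\qquad \tau=\lceil m^2/\epsilon^2\rceil.$$

Split the iterations into triples. The first two iterations of a triple query $x_0$, and their answers $g,g'$ give a measurement $Y=\|g-g'\|^2/2$. The third is a *working* iteration.

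Group the triples into blocks of $\tau$, discarding any leftover iterations. Assign to each working iteration $k$ the level $s_k^2=\min\{\bar Y+m^2,B^2\}$, where $\bar Y$ is the average measurement in its block. Run Algorithm 2 on the working iterations with $s_k$ in place of $\sigma_k$, testing whether to close a window only at the end of a block. This uses no additional oracle calls.

**Theorem 7.** *Let $\rho=1$ and let Assumption 1 hold. If $m\le B$ and*

$$\epsilon^3\sum_{k=1}^T\frac1{\sigma_k+m}\ \ge\ L\Delta+\frac{48B^2\epsilon}{m},\tag{6}$$

*then this method returns a point with $\|\nabla f(\hat x)\|\le285\epsilon$ with probability at least $1/2$.*

**Corollary 8.** *Let $\rho=1$ and let Assumption 1 hold. Fix $L,\Delta,B$, let $T$ be large, and suppose $\min_k\sigma_k\ge T^{-1/9}\ln T$. Then the conclusion of Theorem 7 holds for every target $\epsilon\in[2h,\,T^{-1/3}\ln T]$. Conversely, every method, even one that knows the profile, has $\|\nabla f(\hat x)\|\gtrsim h/(1+B/\sqrt{L\Delta})$ with probability at least $3/4$ on some instance satisfying Assumption 1.*

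The floor has the same exponent $1/9$ as that of Zhang et al., and we do not claim that this exponent is best possible. Above the floor, moment estimation matches a lower bound that holds for all methods.

## 6 Conclusions

The difficulty of a noise profile is determined by the lengths of the windows in which one accurate gradient can be collected. Under a variance bound alone, each window is worth one step. Under mean-squared smoothness, a window of length $w$ is worth $\sqrt w$ steps. For slowly varying noise, this square root produces both the harmonic mean and the RMSProp scaling.

Our results concern stationarity in high dimension, and the law of the hard oracle depends on the iteration as well as on its level. We do not treat convex objectives, or a noise smoothness $\rho$ that also changes with time. The latter would cover batch-size schedules, and may require windows at several scales.

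## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

A. Fradin, A. Sadiev, L. Condat, and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. In *AISTATS*, 2026.

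W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2026.

R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45, 1960.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

S. Song, K. Chaudhuri, and A. D. Sarwate. Learning from data with heterogeneous noise using SGD. In *AISTATS*, 2015.

T. Tieleman and G. Hinton. Lecture 6.5, RMSProp. *Coursera: Neural Networks for Machine Learning*, 2012.

A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. Preprint, 2025.

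J. Zhang, H. Lin, S. Das, S. Sra, and A. Jadbabaie. Stochastic optimization with non-stationary noise. arXiv:2006.04429, 2020. Statement numbers refer to the version subtitled *The power of moment estimation*.

## A Proofs of Theorem 1 and Corollary 2

We use the standard inequality for normalized steps (cf. Cutkosky and Mehta, 2020). Since

$$\langle\nabla f(x),\operatorname{dir}(v)\rangle\ge\|v\|-\|v-\nabla f(x)\|\ge\|\nabla f(x)\|-2\|v-\nabla f(x)\|,$$

smoothness gives

$$f(x-\eta\operatorname{dir}(v))\le f(x)-\eta\|\nabla f(x)\|+2\eta\|v-\nabla f(x)\|+L\eta^2/2.\tag{7}$$

*Proof of Theorem 1.* The error $e_k=v_k-\nabla f(x_k)$ satisfies

$$e_k=(1-a_k)e_{k-1}+a_k\zeta_k(x_k)+(1-a_k)\big(\zeta_k(x_k)-\zeta_k(x_{k-1})\big).$$

We show by induction that $\mathbb E\|e_k\|^2\le2P_k$. Put $Q_k=P_{k-1}+\rho^2L^2\eta_k^2$. If $Q_k=\infty$, which includes $k=1$, then $a_k=1$ and $P_k=\sigma_k^2$, so the claim holds. Otherwise $1-a_k=P_k/Q_k$. The last two terms of $e_k$ have conditional mean zero, so

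$$\mathbb E\|e_k\|^2\le2(1-a_k)^2Q_k+2a_k^2\sigma_k^2=2P_k^2\big(Q_k^{-1}+\sigma_k^{-2}\big)=2P_k.$$

Sum (7) over the steps, take expectations and divide by $\sum_k\eta_k$. □

*Proof of Corollary 2.* Under both rules, $P_{w_0}\le\epsilon^2$ and $\eta_k\le\epsilon/L$.

For the harmonic rule, put $u_k=\epsilon/(\sigma_k+\epsilon)$. If $P_{k-1}\le\epsilon^2$, then $\epsilon^2/P_k\ge(1+u_k^2)^{-1}+u_k^2\ge1$. Hence $P_k\le\epsilon^2$ for all $k\ge w_0$. Theorem 1 gives the claim, since $2\sqrt2+1/2\le4$.

For the window rule, put $\delta_k=\rho^2L^2\eta_k^2$. The map $Q\mapsto(Q^{-1}+\sigma^{-2})^{-1}$ is increasing, $1$-Lipschitz and at most $\min\{Q,\sigma^2\}$. Induction on $t\ge s$ therefore gives

$$P_t\le P_{s-1}+\sum_{k=s}^t\delta_k,\qquad P_t\le\Big(\sum_{k=s}^t\sigma_k^{-2}\Big)^{-1}+\sum_{k=s+1}^t\delta_k.$$

On a window with $\sqrt{w_i}\ge\rho$, the $\delta_k$ sum to at most $\epsilon^2$. On any other window they vanish after the first iteration. The second inequality gives $P_t\le2\epsilon^2$ at the end of every complete window. The first then gives $P_{k-1}\le3\epsilon^2$ whenever $\eta_k>0$.

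Finally, $\sum_k\eta_k=\epsilon(\Phi-1)/L\ge\epsilon\Phi/(2L)$ and $2\sqrt6+1/2\le6$. □

## B The hard instance

Fix $\epsilon$, and write $p_k=\epsilon^2/\sigma_k^2$ and $\Phi=\Phi(\epsilon)$.

**Stages.** We refine the windows into consecutive stages $0,\dots,S-1$, with weights $\ell_j$.

- Window $I_0$ is stage $0$ and has weight $1$.
- A later window with $\rho\sqrt{w_i}\ge1$ is one stage. Its weight is $\ell(w_i)\ge\sqrt{w_i}/\rho$.
- Any other window has $\ell(w_i)=w_i$. It is split into $w_i$ single-iteration stages of weight $1$.

Thus $S\le T$. In every stage, the $p_k$ of the iterations other than the last sum to less than $1$.

Set $\ell_S=\lambda_S=1$, and $\lambda_j=\ell_j+\lambda_{j+1}/2$ for $j<S$. Then

$$\lambda_j\ge\ell_j\ge1,\qquad\lambda_j\le2\lambda_{j-1},\qquad\sum_{j=0}^S\lambda_j\le2(\Phi+1)\le4\Phi.\tag{8}$$

**The function.** Fix a smooth nondecreasing $G$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let $\gamma\ge1$ bound $|G'|$ and $|G''|$.

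The variable is $z=(z_0,\dots,z_S)$ with $z_j\in\mathbb R^n$. The hidden parameter is $\theta=(\theta_0,\dots,\theta_S)$ with $\theta_j\in\{\pm1\}^n$. For $\vartheta\in\mathbb R^n$, define

$$\mu_j(z;\vartheta)=\frac1n\sum_{r=1}^n\vartheta_r\tanh\frac{\sqrt n\,z_{j,r}}{\lambda_j},\qquad\mu_j(z)=\mu_j(z;\theta_j),$$

$$U_0(z;\vartheta)=\frac{\langle\vartheta,z_0\rangle}{\sqrt n},\qquad U_j(z;\vartheta)=\lambda_j\,G(\mu_{j-1}(z))\,\big(1+\mu_j(z;\vartheta)\big)\quad(j\ge1).$$

The unscaled objective is

$$F(z)=\sum_{j=0}^S\Big(\frac{\|z_j\|^2}{2\lambda_j}-U_j(z;\theta_j)\Big).$$

**The samples.** Suppose iteration $k$ lies in stage $j$, which has $w$ iterations. Put $q_k=1$ if $k$ is the last of them, and

$$q_k=\frac1{64}\Big(p_k+\frac1w\Big)$$

otherwise. The $q_k$ of the non-final iterations of a stage sum to at most $1/32$.

Draw a mask $\xi_k\in\{0,1\}^n$ with independent Bernoulli$(q_k)$ entries, independently for each $k$. Let $F_k$ be $F$ with the single term $U_j(z;\theta_j)$ replaced by $U_j(z;\xi_k\odot\theta_j/q_k)$, where $\odot$ is the entrywise product. Write $Z_k=\nabla F_k-\nabla F$.

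**Lemma 9.** *Let $A=104\gamma$. For every $n$ and $\theta$, the function $F$ is $A$-smooth and $F(0)-\inf F\le A\Phi$. Moreover,*

$$\mathbb EZ_k(z)=0,\qquad\mathbb E\|Z_k(z)\|^2\le A^2/p_k,\qquad\mathbb E\|Z_k(z)-Z_k(z')\|^2\le A^2\rho^2\|z-z'\|^2.$$

*Proof.* We have $F(0)=0$. The summand $j=0$ is at least $-\lambda_0/2$, and every other summand is at least $-2\lambda_j$. By (8), the gap is at most $8\Phi$.

Since $|\tanh|$, $|\tanh'|$ and $|\tanh''|$ are at most $1$,

$$|\mu_j|\le1,\qquad\|\nabla\mu_j\|\le\lambda_j^{-1},\qquad\|\nabla^2\mu_j\|\le\lambda_j^{-2}.$$

Fix $j\ge1$ and put $\Gamma=G\circ\mu_{j-1}$. By (8), $\|\nabla\Gamma\|\le2\gamma/\lambda_j$ and $\|\nabla^2\Gamma\|\le8\gamma/\lambda_j^2$. The product rule gives

$$\|\nabla^2U_j(\cdot\,;\theta_j)\|\le(16\gamma+4\gamma+1)/\lambda_j\le21\gamma.$$

Terms $U_j$ whose indices have the same parity involve disjoint blocks. Hence $\|\nabla^2F\|\le1+42\gamma\le A$.

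The noise vanishes at the last iteration of a stage. At any other iteration $k$ of stage $j$,

$$Z_k=-\sum_{r=1}^n\Big(\frac{\xi_{k,r}}{q_k}-1\Big)\theta_{j,r}\nabla\phi_r,\qquad\phi_r(z)=\begin{cases}z_{0,r}/\sqrt n,&j=0,\\[2pt]\dfrac{\lambda_j}n\,\Gamma(z)\tanh\dfrac{\sqrt n\,z_{j,r}}{\lambda_j},&j\ge1.\end{cases}\tag{9}$$

The coefficients are independent and centered, with variance at most $1/q_k$.

For $j=0$, the field $Z_k$ is constant in $z$ and has variance at most $1/q_k\le64/p_k$.

For $j\ge1$, we have $\sum_r\|\nabla\phi_r\|^2\le4\gamma^2/n+1\le5\gamma^2$. The variance is therefore at most $320\gamma^2/p_k$. For any vector $v$, the product rule gives

$$\|\nabla^2\phi_r\,v\|\le\frac1{\lambda_j}\Big(\frac{8\gamma\|v\|}n+\frac{4\gamma\|v\|}{\sqrt n}+|v_{j,r}|\Big),\qquad\text{so}\qquad\sum_r\|\nabla^2\phi_r\,v\|^2\le\frac{169\gamma^2\|v\|^2}{\lambda_j^2}.$$

A stage $j\ge1$ with a non-final iteration is an unsplit window, so $\lambda_j^2\ge w/\rho^2$. Also $q_k\ge1/(64w)$. Integrating along the segment from $z'$ to $z$ yields

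$$\mathbb E\|Z_k(z)-Z_k(z')\|^2\le\frac{169\gamma^2}{q_k\lambda_j^2}\|z-z'\|^2\le(104\gamma\rho)^2\|z-z'\|^2.\qquad\square$$

**Lemma 10.** *If $\mu_S(z)<1/4$, then $\|\nabla F(z)\|\ge1/12$.*

*Proof.* For every real $s$,

$$(\tanh's-s)_+\ge\tfrac13\big(\tfrac12-\tanh s\big).\tag{10}$$

Indeed, if $s\le0$, the left side is $1-\tanh^2s+|s|\ge1$ and the right side is at most $1/2$. If $0\le\tanh s\le1/2$, then $s<0.55$, so the left side exceeds $0.2>1/6$. In the remaining case the right side is negative.

Let $j$ be the first index with $\mu_j(z)<1/4$, and put $s_r=\theta_{j,r}\sqrt n\,z_{j,r}/\lambda_j$. Then $\mu_j(z)=\frac1n\sum_r\tanh s_r$. The quantity $-\sqrt n\,\theta_{j,r}\,\partial F/\partial z_{j,r}$ has at most three contributions.

- The quadratic term contributes $-s_r$.
- If $j\ge1$, then $G(\mu_{j-1})=1$ and $U_j$ contributes $\tanh's_r$. If $j=0$, then $U_0$ contributes $1\ge\tanh's_r$.
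- If $j<S$, then $U_{j+1}$ contributes $(\lambda_{j+1}/\lambda_j)\,G'(\mu_j)(1+\mu_{j+1})\tanh's_r\ge0$.

By Cauchy–Schwarz and (10),

$$\|\nabla F(z)\|\ge\frac1{\sqrt n}\sum_r\Big|\frac{\partial F}{\partial z_{j,r}}\Big|\ge\frac1n\sum_r(\tanh's_r-s_r)_+\ge\frac13\Big(\frac12-\mu_j(z)\Big)\ge\frac1{12}.\qquad\square$$

**Lemma 11.** *Let $n\ge512\ln(20KT^2)$, and draw $\theta$ uniformly. Suppose a method evaluates $\nabla F_k$ at $K$ simultaneously chosen points in iteration $k$. Then its output $\hat z$ satisfies $\mu_S(\hat z)<1/8$ with probability at least $3/4$.*

*Proof.* Consider a surrogate run with the same $\theta$, masks and internal randomness. In this run, iteration $k$ of stage $j$ is answered using

$$\tilde F_k=F_k+\sum_{i>j}U_i(\cdot\,;\theta_i).$$

This function depends on $\theta$ only through $\theta_0,\dots,\theta_{j-1}$ and $\xi_k\odot\theta_j$. Treat the output as a query made in stage $S$.

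Let $E_j$ be the set of coordinates $r$ with $\xi_{k,r}=1$ at some non-final iteration $k$ of stage $j$, and let $E_S=\emptyset$. Coordinates belong to $E_j$ independently, each with probability at most $1/32$. Hoeffding's inequality gives

$$\mathbb P(|E_j|>n/16)\le e^{-n/512}.$$

Fix a surrogate query $z$ in stage $j$. It is determined by the internal randomness, the masks, $\theta_0,\dots,\theta_{j-1}$ and $(\theta_{j,r})_{r\in E_j}$. This also holds at the last iteration of the stage, whose queries precede its answers. Conditionally on these variables, all remaining signs are independent and uniform. By Hoeffding's inequality, for each $i\ge j$, their contribution to $\mu_i(z)$ is at least $1/16$ with probability at most $e^{-n/512}$. The signs indexed by $E_j$ contribute at most $|E_j|/n$ to $\mu_j(z)$.

There are at most $T+(KT+1)(T+1)\le5KT^2$ bad events. With probability at least $3/4$, none occurs. Then every surrogate query of every stage $j$ has $\mu_i(z)<1/8$ for all $i\ge j$.

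Near such a query, all $U_i$ with $i>j$ vanish, so $\tilde F_k=F_k$ there. By induction on $k$, the true and surrogate runs coincide on this event. □

## C Proof of Theorem 3

*Upper bound.* If $N\ge1$, apply the window rule. If $N=0$, then $\Phi=1$, and we return $x_0$, for which

$$\|\nabla f(x_0)\|\le\sqrt{2L\Delta}\le\sqrt2\max\{\epsilon,L\Delta/\epsilon\}.$$

*Lower bound.* Put $\kappa=\min\{1,L\Delta/(\epsilon^2\Phi)\}$ and $n=\lceil512\ln(20KT^2)\rceil$. Define

$$f(x)=\frac{\kappa\epsilon^2}{AL}F\Big(\frac{Lx}\epsilon\Big),\qquad\zeta_k(x)=\frac{\kappa\epsilon}AZ_k\Big(\frac{Lx}\epsilon\Big).$$

By Lemma 9, this is an instance of Definition 1 for every $\theta$. Its dimension is at most $(T+1)n$. By Lemmas 10 and 11,

$$\|\nabla f(\hat x)\|\ge\frac{\kappa\epsilon}{12A}$$

with probability at least $3/4$ when $\theta$ is uniform. The same therefore holds for some fixed $\theta$. This proves (3) with $c=1/(16A)$.

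*The formula (4).* Since $1\le\Phi\le T$, the supremum $\epsilon_*$ in (4) is positive and finite. For $\epsilon>\epsilon_*$, the right side of (3) is $8\epsilon$. For $\epsilon$ in the set defining $\epsilon_*$, the left side is $c\epsilon$. Taking limits gives $c\epsilon_*\le\mathcal R\le8\epsilon_*$. □

**Remark 12 (exact variances and fourth moments).** The instance can be modified to have variance exactly $\sigma_k^2$ at every point, and $\mathbb E\|\zeta_k(x_0)\|^4\le2\sigma_k^4$.

First replace $A$ by $2A$. Then $\nu_k(x)=(\mathbb E\|\zeta_k(x)\|^2)^{1/2}$ is at most $\sigma_k/2$, and it is $\rho L/2$-Lipschitz by Minkowski's inequality. In one extra coordinate, add noise equal to an independent random sign times $(\sigma_k^2-\nu_k(x)^2)^{1/2}$. This amplitude is also $\rho L/2$-Lipschitz, so Definition 1 holds with equality in the variance. By (9), in stage $j$ the function $\nu_k$ does not depend on $\theta_j,\dots,\theta_S$. The proof of Lemma 11 is therefore unchanged.

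The fourth moment at $x_0$ is now $\sigma_k^4+\operatorname{Var}X$, where $X$ is the squared norm of the noise at $x_0$ before this addition. We have $X=0$ except at non-final iterations of stage $0$. At those iterations, taking also $n\ge64T\ge1/q_k$ gives

$$\operatorname{Var}X\le\frac{(\epsilon/A)^4}{nq_k^3}\le\frac{(\epsilon/A)^4}{q_k^2}\le\sigma_k^4.$$

## D Proofs of Corollaries 4 and 5

Write $p_k=\epsilon^2/\sigma_k^2$ and $u_k=\epsilon/(\sigma_k+\epsilon)$, so that $u_k^2\le\min\{1,p_k\}\le4u_k^2$. Let $\bar\sigma_i$ be the largest level in $I_i$. Definition 2 implies

$$\sum_{k\in I_i}u_k^2\le2,\qquad w_i-1\le\frac{\bar\sigma_i^2}{\epsilon^2},\qquad\text{and}\quad\sum_{k\in I_i}u_k^2\ge\frac14\ \text{ if $I_i$ is complete.}\tag{11}$$

*Proof of Corollary 4.* Here $\Phi=N+1$, and (11) gives $N/4\le\sum_ku_k^2\le2(N+1)$. Thus $\Phi\asymp1+\sum_ku_k^2$. Replacing $\Phi$ by a comparable function changes only the constants in (3), and hence in (4).

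For the closed form, take $\epsilon=(L\Delta/\sum_k\sigma_k^{-2})^{1/4}$. The hypotheses give $p_k\le1$ and $\sum_kp_k=L\Delta/\epsilon^2\ge1$. So $\epsilon^2\Phi\asymp L\Delta$, and (3) applies. □

*Proof of Corollary 5.* Let $M=\max_k\sigma_k$. The hypotheses give $h^2\le hM\le L\Delta/16$. Since $\rho=1$, we have $\ell(w)=\sqrt w$.

*Part 1.* Take $\epsilon=h$. Then $u_k\ge h/(2\sigma_k)$, so $h^2\sum_ku_k\ge L\Delta/2$. By (11), $\sum_{k\in I_0}u_k\le\sqrt{2w_0}\le2M/h$. Hence

$$h^2\sum_{k>w_0}u_k\ge L\Delta/2-2hM\ge3L\Delta/8.$$

In particular $N\ge1$, and Corollary 2 gives the bound $(8/3+4)h\le7h$.

*Part 2.* Keep $\epsilon=h$ and put $H=1+\sum_ku_k$. Then $h^2H\le2L\Delta$ and $N\le4(H-1)$.

Call a window *flat* if it is complete and its levels lie within a factor $2$ of each other. On a flat window the $u_k$ also lie within a factor $2$, and the largest is at least $1/(2\sqrt{w_i})$ by (11). Hence $\sqrt{w_i}\le4\sum_{k\in I_i}u_k$.

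On the other windows, use $\sqrt{w_i}\le1+\bar\sigma_i/h$. At most one of them is incomplete. On each complete one, the range of $\sigma_k$ is at least $\bar\sigma_i/2$, and the range of $\sigma_k^2$ is at least $3\bar\sigma_i^2/4$. Summing over the non-flat windows gives

$$\sum\bar\sigma_i\le2V,\qquad\sum\bar\sigma_i\le\Big(N\sum\bar\sigma_i^2\Big)^{1/2}\le\Big(4H\cdot\frac43B^2\Big)^{1/2}\le3B\sqrt H.$$

Therefore $\Phi(h)\le8H+\min\{2V,3B\sqrt H\}/h$, and

$$h^2\Phi(h)\le16L\Delta+\min\{2hV,\ 3B\sqrt{2L\Delta}\}.\tag{12}$$

The claim follows from (3).

*Part 3.* Part 1 holds for every ordering. A monotone ordering admits $V=2M\le L\Delta/(8h)$, so Part 2 gives $\mathcal R\asymp h$ for it.

Now take $\epsilon=h'$. Then $p_k\le1$, and the mean $\bar p$ of the $p_k$ satisfies $\epsilon^2T\sqrt{\bar p}=L\Delta$. In every ordering $N\le T\bar p$, so

$$\Phi\le1+\sqrt{NT}\le1+T\sqrt{\bar p}.$$

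Thus $\epsilon^2\Phi\le2L\Delta$, and $\mathcal R\gtrsim h'$.

For the converse, order the numbers $p_k-\bar p\in[-1,1]$ as follows. Append a nonpositive one when the current partial sum is nonnegative, and a positive one otherwise. This is always possible because the numbers sum to zero. All partial sums then lie in $[-1,1]$. The spread profile of Example 1 also has this property.

The non-final iterations of any window now satisfy $(w_i-1)\bar p-2<1$, so $w_i\le4/\bar p$. Since $\sqrt{\bar p}\ge\epsilon/M$, we have $T\bar p\ge L\Delta/(\epsilon M)\ge16$, and hence $w_0\le T/4$. It follows that

$$\Phi\ge\frac{\sqrt{\bar p}}2\sum_{i\ge1}w_i\ge\frac38T\sqrt{\bar p}.$$

So $\epsilon^2\Phi\ge3L\Delta/8$, and (3) gives $\mathcal R\lesssim h'$. □

## E Proof of Theorem 6

We state the analysis in a form that also covers estimated levels.

**Lemma 13.** *Run Algorithm 2 with any deterministic consecutive windows $I_0,\dots,I_N$, where $N\ge1$. Use deterministic nonnegative weights $\omega_k$ that sum to $1$ on each window. If $\sum_{k\in I_i}\omega_k^2\sigma_k^2\le\epsilon^2$ for all $i<N$, then*

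$$\mathbb E\|\nabla f(\hat x)\|\le\frac{4L\Delta}{\epsilon\sum_{i=1}^N\ell(w_i)}+11\epsilon.$$

*Proof.* All errors below are measured in root mean square. Within a trial,

$$\beta_t=D_t-\big(\nabla f(y_t)-\nabla f(y_0)\big)$$

is a martingale with $\mathbb E\|\beta_t\|^2\le b\rho^2L^2\eta^2\le\epsilon^2$. Moreover, $\tilde g_k-\nabla f(y_0)=\zeta_k(y_t)-\beta_t$.

Consider a window $I_i$ with $1\le i<N$. The weighted sum of the martingale differences $\zeta_k(y_t)$ has size at most $\epsilon$, by hypothesis. The weighted sum of the $\beta_t$ has size at most $\epsilon$, by Minkowski's inequality. So $\sum_k\omega_k\tilde g_k$ estimates $\nabla f(y_0)$ within $2\epsilon$. The new $v$ therefore estimates the gradient at the new $x$ within $3\epsilon$, regardless of the previous error. After $I_0$, the error is at most $\epsilon$.

The initial step of a window changes the gradient by at most $\epsilon$. Hence $v+D_t$ estimates $\nabla f(y_t)$ within $3\epsilon+\epsilon+\epsilon=5\epsilon$.

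The retained steps form one path from $x_0$. Their prescribed lengths are deterministic and at most $\epsilon/L$. If $\Lambda$ is their total, summing (7) gives

$$\mathbb E\|\nabla f(\hat x)\|\le\Delta/\Lambda+10\epsilon+\epsilon/2.$$

The last finished trial in a window of length $w$ has $4b-1>w$. That window therefore contributes

$$\frac\epsilon L\Big(1+\min\Big\{b,\frac{\sqrt b}\rho\Big\}\Big)\ge\frac{\epsilon\,\ell(w)}{4L}$$

to $\Lambda$. □

*Proof of Theorem 6.* On a complete window, $\sum\omega_k^2\sigma_k^2=(\sum\sigma_k^{-2})^{-1}\le\epsilon^2$. If $N\ge1$, apply Lemma 13 and $\Phi-1\ge\Phi/2$. If $N=0$, use $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$.

When $\epsilon>\mathcal R/c$, the lower bound in (3) forces $L\Delta/(\epsilon\Phi)<\epsilon$. This gives the last claim. □

## F Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* The definitions and $m\le B$ imply

$$\tau m^4\ge64B^4\ln(8T),\qquad\epsilon\le m,\qquad\tau\le2m^2/\epsilon^2,\qquad B^2/\tau\le m^2/2.$$

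The measurements $Y$ are independent and nonnegative, with $\mathbb EY^2\le8B^4$. Each has mean equal to the average of the two variances that it measures.

*Step 1: no block is underestimated.* For independent nonnegative variables, Maurer (2003) gives

$$\mathbb P\Big(\sum_j(\mathbb EY_j-Y_j)\ge t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EY_j^2}\Big).$$

In each block, therefore,

$$\mathbb P(\bar Y\le\mathbb E\bar Y-m^2/2)\le\exp\big(-\tau m^4/(64B^4)\big)\le1/(8T).$$

By (5), the average of $\sigma_k^2$ over the working iterations of a block is at most $\mathbb E\bar Y+B^2/\tau$. It is also at most $B^2$. So, with probability at least $7/8$, this average is at most the assigned level $s_k^2$ in every block.

The weights are constant on blocks. On this event, every complete window thus satisfies

$$\sum\omega_k^2\sigma_k^2\le\Big(\sum s_k^{-2}\Big)^{-1}\le\epsilon^2.$$

*Step 2: enough blocks are accurate.* Give iteration $k$ the mass $(\sigma_k+m)^{-1}$, and let $W$ be the total mass. Call a block *steady* if the range of $\sigma_k^2$ on it is at most $m^2$.

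The unsteady blocks and the leftover iterations form at most $2B^2/m^2$ groups, each of mass at most $3\tau/m$. The steady blocks therefore have total mass

$$W'\ge W-\frac{12B^2}{m\epsilon^2}.$$

By Chebyshev's inequality, a block has $\bar Y>\mathbb E\bar Y+m^2$ with probability at most $8B^4/(\tau m^4)\le1/16$. By Markov's inequality, with probability at least $7/8$, the steady blocks where this happens have mass at most $W'/2$.

In every other steady block, the assigned level $s$ satisfies $s^2\le\sigma_k^2+3m^2$ for all $3\tau$ iterations $k$ of the block. So $\tau/s$ is at least one sixth of the block's mass. Consequently,

$$\sum_{k\text{ working}}\frac1{s_k}\ge\frac{W'}{12}\ge\frac W{12}-\frac{B^2}{m\epsilon^2}.\tag{13}$$

*Step 3: the retained path is long.* Since $s_k\ge m$, one block adds at most $2$ to the sum of $\epsilon^2/s_k^2$. This sum is therefore at most $3$ on every window.

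Window $I_0$ contributes at most $3B/\epsilon^2\le3B^2/(m\epsilon^2)$ to the left side of (13). By Cauchy–Schwarz, a later window with $w_i$ working iterations contributes at most $\sqrt{3w_i}/\epsilon$. Using (6),

$$\sum_{i\ge1}\sqrt{w_i}\ge\frac\epsilon{12\sqrt3}\Big(W-\frac{48B^2}{m\epsilon^2}\Big)\ge\frac{L\Delta}{21\epsilon^2}.$$

The measurements are taken at the fixed point $x_0$, so they are independent of the noise fields of the working iterations. Condition on the measurements. The windows and weights become deterministic.

The events of Steps 1 and 2 hold together with probability at least $3/4$. On them, Lemma 13 bounds the conditional expectation of $\|\nabla f(\hat x)\|$ by $84\epsilon+11\epsilon=95\epsilon$. Markov's inequality gives $\|\nabla f(\hat x)\|\le285\epsilon$ with probability at least $\frac34\cdot\frac23=\frac12$. □

*Proof of Corollary 8.* For $\epsilon\le T^{-1/3}\ln T$ and large $T$, we have $m\le T^{-1/9}\ln T\le\min_k\sigma_k\le B$. Also $48B^2\epsilon/m\le L\Delta$. If $\epsilon\ge2h$, the left side of (6) is at least $4h^3\sum_k\sigma_k^{-1}=4L\Delta$, so Theorem 7 applies.

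Since $h\le(L\Delta B/T)^{1/3}$, the hypotheses of Corollary 5 hold for large $T$. The converse follows from (12), the probability bound in Theorem 3 and Remark 12. □
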